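\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vote}{vote}

\title{Sharp minimax rates for tree-structured transfer learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reeve, Cannings and Samworth (2021) studied binary classification with a source sample whose regression function is a transformation of that of the target, the transformation varying over the leaves of an unknown decision tree. They found the minimax excess risk up to logarithmic factors, for a restricted range of tail exponents. We determine it up to constants, for all tail exponents. In their range no logarithm of a sample size is needed, and a tree with $L^*$ leaves in dimension $d$ has complexity $1+(L^*-1)\log(ed)$, which sharpens both of their bounds. Outside that range the rate takes new forms. It carries logarithmic factors at critical exponents, and it can be polynomially smaller than the rate attainable from either sample alone. We also give a classifier that requires no knowledge of the parameters and attains the minimax rate up to a model selection term involving only an iterated logarithm.
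\end{abstract}

\section{Introduction}

A classifier is often needed for a target population from which few labels are available, while labels from a related source population are plentiful. The value of the source data depends on how the two populations are related. \citet{RCS}, henceforth RCS, proposed a model in which an unknown decision tree divides $\R^d$ into $L^*$ cells. On each cell, the source regression function is close to an unknown transformation of the target regression function. The two Bayes classifiers may therefore differ. The covariate distributions may differ too, and are constrained only by two tail conditions.

With $n_P$ source and $n_Q$ target observations, the main theorem of RCS bounds the minimax excess risk above and below by expressions that differ by logarithmic factors in three places. For example, the cost of learning the tree enters through $L^*/n_Q$ in the lower bound, and through $L^*\log\{L^*d(n_P+n_Q)\}/n_Q$ in the upper bound. The theorem also imposes five restrictions on the parameters, two of which exclude heavy tails.

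Our first contribution is to close the logarithmic gaps. The correct quantity in the tree term is $\{1+(L^*-1)\log(ed)\}/n_Q$, and the other terms need no logarithm. Our second contribution is to remove the three restrictions on the tail exponents. The two restrictions on the margin condition are weakened to ones that, boundary cases aside, exclude only empty or degenerate classes. The resulting rate is a sum over scales of the margin. In general it is not the minimum of a source rate and a target rate. Third, we reduce the logarithm in the adaptation term of RCS to an iterated logarithm, for the expected excess risk.

The main difficulty lies in the upper bound. The source neighbours of a target point may belong to many cells, so a vote among them is sensitive to the exact position of every split. We let each vote ignore some neighbours near the splits. This gives a class of votes with small entropy on any prescribed set of target points. The set that matters is the one where the margin is small, which is unknown, and we narrow it down in stages.

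Minimax theory for nonparametric transfer classification with a common Bayes classifier was developed by \citet{KM} and \citet{CW}. \citet{CF} recently treated a class in which the source boundary is a tilted version of the target boundary. For a single sample, classification under margin and tail conditions was studied by \citet{AT}, \citet{GKM} and \citet{ZL}. In a model with Lebesgue densities and second-order smoothness, Zhao and Lai found the saturation of the rate under heavy tails, leaving a logarithmic gap at the critical exponent. Their lower bound has a restriction on the margin exponent of the same form as ours. In regression under covariate shift, \citet{SZ}, \citet{ZY} and \citet{Zam} showed that two samples together can give a faster rate than either one. The last of these works obtains such rates up to logarithmic factors, and notes that a tail condition relating source to target implies one for the target alone. Analogues of both effects appear below. We know of no earlier sharpening of the theorem of RCS in its own model.

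For classes of finite VC dimension, \citet{HWX} removed the logarithmic gap for learning under a margin condition by separating regions with different noise levels. We cannot apply their result, because our class of votes need not contain the Bayes classifier and we have no suitable bound on its VC dimension. We do borrow from \citet{HLZ} the idea of setting aside the points at which nearly optimal classifiers disagree. Our use of exchangeability to pass from labelling a sample to labelling a new point is in the spirit of \citet{HLW}. For the combinatorics of decision trees, including the logarithmic dependence on $d$ and a VC bound of order $L^*\log(L^*d)$, see \citet{LLM}. Subtracting a tree function from the source labels, and building the lower bound from a lattice of atoms beside a continuous component, are ideas of RCS.

Section~\ref{sec:setting} states the model and the main result. Section~\ref{sec:method} describes the classifier and its adaptive version, and Section~\ref{sec:conc} lists what remains open. The upper bounds are proved in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}. The Appendix contains auxiliary results.

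We write $B_r(x)$ for the open Euclidean ball, $[n]:=\{1,\ldots,n\}$, $\D:=\{1/2,1/4,\ldots\}$ and $\sgn 0:=1$. The relations $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on the vector $\theta$ defined below, and $c,C,C_0,C_1,\ldots$ denote such constants. We use the conventions $1/0=\infty$, $\infty\cdot0=0$, and $t^\infty=0$ for $t\in\D$. For a random variable $Z$, $\|Z\|_q:=(\E|Z|^q)^{1/q}$.

\section{Statistical setting and main result}\label{sec:setting}

Let $P$ and $Q$ be distributions on $\R^d\times\{0,1\}$, with covariate marginals $\mu_P,\mu_Q$ and regression functions $\eta_P,\eta_Q$. We observe independent pairs $(X_k^P,Y_k^P)_{k\in[n_P]}$ from $P$ and $(X_k^Q,Y_k^Q)_{k\in[n_Q]}$ from $Q$, where $n_P,n_Q\ge0$. Put $u:=2\eta_Q-1$. We let classifiers take values in $\{-1,1\}$, with $-1$ standing for the label $0$. The excess risk of $f$ is then
\[
\mathcal{E}(f):=\int |u|\,\one\{f\ne\sgn u\}\,d\mu_Q .
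\]
A \emph{tree with $L$ leaves} partitions $\R^d$ by $L-1$ successive splits, each of which divides one existing cell according to whether $x_j\ge z$, for some $j\in[d]$ and $z\in\R$. The following assumptions are those of RCS.

\begin{assumption}[Transfer]\label{a1}
There are a tree with leaves $\mathcal{X}_1,\ldots,\mathcal{X}_{L^*}$ and functions $g_\ell:[0,1]\to[0,1]$ such that $|\eta_P-g_\ell\circ\eta_Q|\le\Delta$ on $\mathcal{X}_\ell$, and $\{g_\ell(z)-g_\ell(1/2)\}/(z-1/2)\ge\phi$ for all $z\ne1/2$.
\end{assumption}

\begin{assumption}[Marginals]\label{a2}
Let $\omega_P(x):=\inf_{0<r<1}r^{-d_P}\mu_P(B_r(x))$ and $\omega_Q(x):=\inf_{0<r<1}r^{-d_Q}\mu_Q(B_r(x))$. For all $\xi>0$,
\[
\mu_Q(\omega_Q<\xi)\le C_{P,Q}\,\xi^{\gamma_Q}\quad\text{and}\quad\mu_Q(\omega_P<\xi)\le C_{P,Q}\,\xi^{\gamma_P}.
\]
\end{assumption}

\begin{assumption}[Margin]\label{a3}
$\mu_Q(|\eta_Q-1/2|<z)\le C_{\rm M}z^\alpha$ for all $z>0$.
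\end{assumption}

\begin{assumption}[Smoothness]\label{a4}
$|\eta_Q(x)-\eta_Q(x')|\le C_{\rm S}\|x-x'\|^\beta$ for all $x,x'\in\R^d$.
\end{assumption}

Here $\Delta\in[0,1)$, $\phi\in(0,1)$, $\gamma_P,\gamma_Q,\alpha>0$, $\beta\in(0,1]$, $C_{P,Q}>1$ and $C_{\rm M},C_{\rm S}\ge1$. The numbers $1\le d_Q\le d_P\le d$ need not be integers. Let $\theta:=(d_Q,\gamma_Q,d_P,\gamma_P,C_{P,Q},\alpha,C_{\rm M},\beta,C_{\rm S})$, which does not include $\Delta$, $\phi$, $L^*$ or $d$. Let $\mathcal{P}$ be the class of pairs $(P,Q)$ satisfying Assumptions~\ref{a1}--\ref{a4}. The minimax risk is
\[
\mathcal{M}:=\inf_{\hat f}\sup_{(P,Q)\in\mathcal{P}}\E\,\mathcal{E}(\hat f),
\]
where $\hat f$ ranges over measurable functions of the two samples and the test point.

To describe the rate, put $\kappa_P:=2+d_P/\beta$, $\kappa_Q:=2+d_Q/\beta$,
\[
V:=1+(L^*-1)\log(ed),\qquad
\alpha_*:=\begin{cases}\dfrac{d_Q\gamma_Q}{\beta(\gamma_Q-1)}&\text{if }\gamma_Q>1,\\ \infty&\text{if }\gamma_Q\le1.\end{cases}
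\]
For $t\in\D$, define
\begin{align*}
W_Q(t)&:=\min\bigl\{(n_Qt^{\kappa_Q})^{-\gamma_Q},\,(n_Qt^{\kappa_P})^{-\gamma_P/(1+\gamma_P)}\bigr\},& W_P(t)&:=(\phi^2n_Pt^{\kappa_P})^{-\gamma_P},\\
S(t)&:=\max\Bigl\{W_P(t),\,\one\{t\le\Delta/\phi\},\,\frac{V}{n_Qt^2}\one\{t\le1-\phi\}\Bigr\},& U(t)&:=t^\alpha\wedge W_Q(t).
\end{align*}
Finally, let $W:=U\wedge S$, let $\D_*:=\{t\in\D:W(t)\ge t^{\alpha_*}\}$, and set
\begin{equation}\label{eq:R}
R:=\sup\biggl\{\sum_{t\in\D_*}tw_t\ :\ 0\le w_t\le W(t),\ \ \sum_{t\in\D_*}n_Qt^{\kappa_P}w_t^{1+1/\gamma_P}\le1\biggr\}.
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that $C_{\rm M}>2^\alpha$ and $\alpha<\alpha_*$. There are $c_\theta,C_\theta>0$, depending only on $\theta$, such that for all $n_P,n_Q,\Delta,\phi,L^*$ and $d$,
\[
c_\theta R\le\mathcal{M}\le C_\theta R .
\]
Moreover, unless both $\gamma_P=\beta/(\beta+d_P)$ and $\gamma_Q\le\beta/(2\beta+d_P)$,
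\begin{equation}\label{eq:sum}
R\asymp\sum_{t\in\D_*}tW(t).
\end{equation}
\end{theorem}

One may read $w_t$ as the target mass on which $|u|$ is of order $t$ and the sign of $u$ cannot be learned. The margin condition and the target sample limit this mass to $U(t)$. The three terms in $S(t)$ are the three ways in which the source can fail: too few nearby observations, approximation error, and ignorance of the tree and of the thresholds $g_\ell(1/2)$. When $\gamma_Q>1$, a ball of radius $t^{1/\beta}$ about a typical point has target mass at least of order $t^{\alpha_*}$, which explains $\D_*$. The last constraint in~\eqref{eq:R} reflects the fact that the source mass needed to cover all of these regions is at most one.

The two hypotheses are close to necessary. The class $\mathcal{P}$ is empty if $C_{\rm M}<2^\alpha$, as one sees by letting $z\downarrow1/2$ in Assumption~\ref{a3}. If $\alpha>\alpha_*$, then $\mathcal{M}$ is exponentially small in $n_Q$ (Proposition~\ref{prop:deg}). Both hypotheses follow from the conditions of RCS, who assume that $\alpha\beta\le d_Q$ and require a larger $C_{\rm M}$. Adding their three conditions on the tail exponents gives the following sharp form of their theorem.

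\begin{corollary}\label{cor:rcs}
Suppose in addition that $\gamma_P>\beta/(2\beta+d_P)$, $\gamma_Q>\beta/(2\beta+d_Q)$ and $\gamma_P(1-\gamma_Q)\le\gamma_Q$. Then $\mathcal{M}\asymp \mathsf{A}\wedge \mathsf{B}\wedge1$, where
\begin{align*}
\mathsf{A}&:=\Bigl(\frac1{\phi^2n_P}\Bigr)^{\frac{\beta\gamma_P(1+\alpha)}{\gamma_P(2\beta+d_P)+\alpha\beta}}+\min\Bigl\{\Bigl(\frac{V}{n_Q}\Bigr)^{\frac{1+\alpha}{2+\alpha}},(1-\phi)^{1+\alpha}\Bigr\}+\Bigl(\frac\Delta\phi\Bigr)^{1+\alpha},\\
\mathsf{B}&:=\Bigl(\frac1{n_Q}\Bigr)^{\frac{\beta\gamma_Q(1+\alpha)}{\gamma_Q(2\beta+d_Q)+\alpha\beta}}.
\end{align*}
\end{corollary}

The lower bound of RCS has $L^*$ in place of $V$. Their upper bound has $L^*\log\{L^*d(n_P+n_Q)\}$ in place of $V$, and has $\log n_P$ and $\log n_Q$ in place of the two numerators equal to $1$.

The following examples, obtained by evaluating~\eqref{eq:R} or~\eqref{eq:sum} for $n_Q\ge2$, show that the formula in Corollary~\ref{cor:rcs} does not extend to the other exponents.
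\begin{enumerate}[(a)]
\item Let $n_P=0$ and $\gamma_P(1-\gamma_Q)<\gamma_Q$. Then $\mathcal{M}\asymp n_Q^{-\gamma_Q}$ if $\gamma_Q<1/\kappa_Q$, and $\mathcal{M}\asymp n_Q^{-\gamma_Q}\log n_Q$ if $\gamma_Q=1/\kappa_Q$.
\item Let $n_P=0$ and $d_P=d_Q$, in the case excluded from~\eqref{eq:sum}. The last constraint in~\eqref{eq:R} becomes $\sum_t(tw_t)^{\kappa_P}\le1/n_Q$, and it is best to spread it evenly over order $\log n_Q$ scales. Hence $\mathcal{M}\asymp n_Q^{-1/\kappa_P}(\log n_Q)^{1-1/\kappa_P}$.
\item Let $d=\alpha=\beta=\gamma_Q=L^*=1$, $\gamma_P=1/6$, $\Delta=0$, $\phi\ge1/2$, $n_Q=n$ and $n_P=n^3$. With either sample alone, the minimax risk is at least of order $n^{-1/2}$. With both, $\mathcal{M}\asymp\sum_t\min(n^{-1}t^{-2},n^{-1/2}t^{1/2})\asymp n^{-3/5}$.
\end{enumerate}

\section{Methodology and upper bound}\label{sec:method}

The classifier has tuning parameters $\lambda,\varphi>0$, $\tau\in\D\cup\{1\}$, $m\ge1$ and $L,b\in\mathbb{N}$, and a \emph{mode} in $\{0,1,2\}$. We take three disjoint target subsamples $\mathcal{D}^1,\mathcal{D}^2,\mathcal{D}^3$, each of size $n_0:=\lfloor n_Q/3\rfloor$. The third is used only for adaptation. All choices from finite sets are made by fixed rules.

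Let $\hat s_Q(x)$ be the smallest $t\in\D$ for which $B_{t^\lambda}(x)$ contains at least $t^{-2}$ covariates from $\mathcal{D}^1$. Let $\hat s_P(x)$ be the smallest $t\in\D$ with $t\ge\tau$ for which $B_{t^\lambda}(x)$ contains at least $(\varphi t)^{-2}$ source covariates, and let $\Nb(x)$ be the set of indices of all source covariates in that ball. Either scale is set to $1$ if no such $t$ exists. For a set $\Nb$ of source indices and $h:\R^d\to\R$, put
\[
\vote(\Nb,h):=\sgn\sum_{k\in\Nb}\{Y_k^P-h(X_k^P)\}.
\]
If $\hat s_Q(x)\le\hat s_P(x)$, we classify $x$ by a majority vote of the points of $\mathcal{D}^1$ in $B_{\hat s_Q(x)^\lambda}(x)$. Otherwise, in mode 0, we return $\vote(\Nb(x),1/2)$.

In modes 1 and 2, the threshold $1/2$ is replaced by one learned from $\mathcal{D}^2$. Insert the test point at a uniformly random position in $\mathcal{D}^2$, to obtain pairs $(X_i,Y_i)_{i\in[N]}$ with $N:=n_0+1$. One of the labels is unavailable, and we will ensure that it is never requested. Put $I:=\{i:\hat s_P(X_i)<\hat s_Q(X_i)\}$ and $\Nb_i:=\Nb(X_i)$. We label $I$ using two operations.

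The first produces candidate labellings of a set $A\subseteq I$. Lemma~\ref{lem:sketch} below assigns to each tree $\pi$ with $L$ leaves subsets $\Nb_i(\pi)\subseteq\Nb_i$, $i\in A$, each containing at least half of $\Nb_i$. These subsets depend on $A$. Define
\[
\F(A):=\bigl\{\bigl(\vote(\Nb_i(\pi),h)\bigr)_{i\in A}:\ \pi\text{ has $L$ leaves, and $h$ is constant on each leaf of }\pi\bigr\}.
\]
Let $\F(A,y_0)$ be a maximal subset of $\F(A)$ whose pairwise Hamming distances exceed $y_0$.

The second operation is to \emph{query $A$ at rate $p$}. We toss fresh independent coins $B_i\sim\mathrm{Bernoulli}(p)$, reveal $Y_i$ when $B_i=1$, and give each labelling $f$ the score
\[
\Gamma(f):=\frac1{2p}\sum_{i\in A}B_i(2Y_i-1)f_i .
\]

\medskip\noindent\textbf{Procedure 1} (input $A$). Query $A$ at rate $1/4$, and label $A$ by a maximiser of the score over $\F\bigl(A,\tau\sqrt{m(m+|A|)}\bigr)$.

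\medskip\noindent\textbf{Procedure 2} (input $A$). Assign each source index independently to a fold $K\in\{2,4,8,\ldots\}$, with probability $1/K$ for fold $K$. Let $\Nb_i^K$ be the part of $\Nb_i$ in fold $K$, and let $K_0$ be the smallest such $K$ with $mK^{b^2}\ge N$. Discard from $A$, with label $1$, every $i$ such that $|\Nb_i^K|<|\Nb_i|/(2K)$ for some $K\le K_0$. Then, for $K=K_0,K_0/2,\ldots,4$:
\begin{enumerate}
\item Form $\F_0:=\F(A,m\tau/K)$, using $\Nb_i^K$ in place of $\Nb_i$. Query $A$ at rate $1/(4K)$. Let $\G$ consist of the members of $\F_0$ whose score is within $m\tau K^b$ of the largest.
\item Let $A'$ be the set of unrevealed elements of $A$, and $A_+:=\emptyset$. While two members of $\G$ differ at more than $m/K^4$ elements of $A'$, move these elements from $A'$ to $A_+$. If at the end $|A_+|>m(K/2)^{b^2}$, move all of $A_+$ back to $A'$.
\item Query $A'$ at rate $1/(4K)$, and label $A'$ by a member of $\G$ that maximises the new score. Replace $A$ by $A_+$.
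\end{enumerate}
Finally, apply Procedure 1 to the remaining set $A$, using $\Nb_i^2$ in place of $\Nb_i$.

\medskip
In mode 1 we apply Procedure 1 to $I_1:=I$. In mode 2 we apply Procedure 1 to $I_1:=\{i\in I:\hat s_P(X_i)>\tau\}$ and Procedure 2 to $I\setminus I_1$. In both modes we set all coins of the test point to zero, and read off the label it receives. This is a randomised rule. The classifier $\hat f$ returns its more probable output given the data, which at most doubles the excess risk. It is measurable, since it depends on the covariates through finitely many comparisons.

We call $\hat f$ \emph{well tuned} if the following hold.
\begin{itemize}
\item $\tau$ is the smallest $t\in\D$ with $S(t)<U(t)$, and $\tau=1$ if there is none. (Only finitely many $t$ qualify, because $W_P(t)\to\infty$ as $t\to0$.)
\item $\lambda\le1/\beta$, and $t^\lambda\le2t^{1/\beta}$ for $\tau\wedge n_Q^{-1/2}\le t\le1$. If $\tau<1$, then $\phi\le\varphi\le2\phi$.
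\item The mode is 0 if $\tau>1-\phi$. Otherwise it is 1 if $U(\tau)<\tau^\alpha$, and 2 if $U(\tau)=\tau^\alpha$.
\item In modes 1 and 2, $L^*\le L<2L^*$ and $n_QU(\tau)\le m\le2n_QU(\tau)$, and $b$ is the constant $b_\theta$ chosen in Section~\ref{sec:stages}.
\end{itemize}

\begin{proposition}\label{prop:upper}
If $\alpha<\alpha_*$ and $\hat f$ is well tuned, then $\sup_{(P,Q)\in\mathcal{P}}\E\,\mathcal{E}(\hat f)\lesssim R$.
\end{proposition}

This is the upper bound in Theorem~\ref{thm:main}. For an adaptive version, let $J:=\lceil\log_2(n_P+n_Q)\rceil$, and compute $\hat f$ in each mode for all
\[
\lambda\in\{1/J,2/J,\ldots,J\},\qquad b\in[J],\qquad 1/\tau,\,1/\varphi,\,L,\,m\in\{1,2,4,\ldots,2^J\}.
\]
Let $\hat f_{\rm ad}$ be the classifier in this list that makes the fewest errors on $\mathcal{D}^3$.

\begin{theorem}\label{thm:adapt}
If $\alpha<\alpha_*$ and $n_Q\ge3$, then
\[
\sup_{(P,Q)\in\mathcal{P}}\E\,\mathcal{E}(\hat f_{\rm ad})\lesssim R+\Bigl(\frac{\log\log(n_P+n_Q)}{n_Q}\Bigr)^{\frac{1+\alpha}{2+\alpha}}.
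\]
\end{theorem}

The adaptive bound of RCS has logarithmic factors in its main term and $\log(n_P+n_Q)$ in its remainder. Unlike ours, it also holds with high probability.

\section{Conclusion}\label{sec:conc}

Theorem~\ref{thm:main} gives the order of the minimax excess risk in the model of RCS for all tail exponents, uniformly in the sample sizes, the ambient dimension and the transfer parameters. We have not treated the boundary cases $\alpha=\alpha_*$ and $C_{\rm M}=2^\alpha$, and we do not claim that the remainder in Theorem~\ref{thm:adapt} is the smallest possible. Our classifier searches over all trees, so it would also be of interest to know whether the same rate can be attained efficiently.

\section{Proofs of Theorem~\ref{thm:adapt} and the upper bound in Theorem~\ref{thm:main}}\label{sec:upper}

Throughout this section $(P,Q)\in\mathcal{P}$. Apart from Lemma~\ref{lem:geom}, which needs neither assumption, we suppose that $\alpha<\alpha_*$ and that $\hat f$ is well tuned. Since $\kappa_Q\le\kappa_P$,
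\begin{equation}\label{eq:U}
U(t)=t^\alpha\wedge(n_Qt^{\kappa_Q})^{-\gamma_Q}\quad\text{whenever }\gamma_P/(1+\gamma_P)\le\gamma_Q .
\end{equation}

\subsection{Local scales and local votes}

Define
\[
r_Q(x):=1\wedge\inf\{r>0:n_Qr^{2\beta}\mu_Q(B_r(x))\ge1\},
\]
and define $r_P$ in the same way with $\phi^2n_P\mu_P$ in place of $n_Q\mu_Q$. These functions are positive. They are $1$-Lipschitz because $B_r(x)\subseteq B_{r+\|x-x'\|}(x')$. Put $s_Q:=r_Q^\beta$ and $s_P:=r_P^\beta$.

\begin{lemma}\label{lem:geom}
\begin{enumerate}[(i)]
\item $\sum_{t\in\D}n_Qt^{\kappa_P}\mu_Q(s_Q>t)^{1+1/\gamma_P}\lesssim1$.
\item $\mu_Q(s_Q>t)\lesssim W_Q(t)$ and $\mu_Q(s_P>t)\lesssim W_P(t)$ for $t\in\D$.
\item If $\gamma_Q>1$, then $\mu_Q(B_r(x))\gtrsim r^{\alpha_*\beta}$ for $\mu_Q$-almost every $x$ and all $r\in(0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix $t\in\D$, let $r:=t^{1/\beta}$, and suppose that $e_t:=\mu_Q(t<s_Q\le2t)$ is positive. By Assumption~\ref{a2}, the subset of $\{t<s_Q\le2t\}$ on which $\omega_P\ge\{e_t/(2C_{P,Q})\}^{1/\gamma_P}$ has target mass at least $e_t/2$. Choose a maximal family of points in this subset with pairwise distances at least $r$. The balls of radius $r$ about them cover the subset, and each has target mass less than $1/(n_Qt^2)$. So there are at least $n_Qt^2e_t/2$ points. The balls of radius $r/2$ about them are disjoint, have source mass $\gtrsim e_t^{1/\gamma_P}r^{d_P}$ each, and lie in $\{r/2<r_Q<(2^{1/\beta}+1/2)r\}$. No point belongs to this last set for more than three values of $t$. With $q:=1+1/\gamma_P$, it follows that $\sum_tn_Qt^{\kappa_P}e_t^q\lesssim1$. Now
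\[
t^{\kappa_P/q}\mu_Q(s_Q>t)=\sum_{t'\in\D:\,t'\ge t}(t/t')^{\kappa_P/q}\,(t')^{\kappa_P/q}e_{t'},
\]
and Young's convolution inequality in $\ell_q$ gives (i).

(ii) If $s_Q(x)>t$, then $n_Qt^{\kappa_Q}\omega_Q(x)<1$. If $s_P(x)>t$, then $\phi^2n_Pt^{\kappa_P}\omega_P(x)<1$. Apply Assumption~\ref{a2}, and use (i) for the second term in $W_Q$.

(iii) Almost every $x$ has $\omega_Q(x)>0$. Fix such an $x$ and $r\le1/2$. By Assumption~\ref{a2}, $B_r(x)$ contains a point at which $\omega_Q\ge\{\mu_Q(B_r(x))/(2C_{P,Q})\}^{1/\gamma_Q}$. Hence $\mu_Q(B_{2r}(x))\gtrsim\mu_Q(B_r(x))^{1/\gamma_Q}r^{d_Q}$. Let $\psi(r):=\log\{r^{-\alpha_*\beta}\mu_Q(B_r(x))\}$. Since $\alpha_*\beta=\alpha_*\beta/\gamma_Q+d_Q$, we have $\psi(2r)\ge\psi(r)/\gamma_Q-C$. Thus, for $r\le1$ and $k\ge1$,
\[
\psi(r)\ge\gamma_Q^{-k}\psi(2^{-k}r)-\frac{C}{1-1/\gamma_Q}.
\]
As $\alpha_*\beta>d_Q$, we have $\psi(2^{-k}r)\ge\log\omega_Q(x)$. Let $k\to\infty$.
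\end{proof}

Let $s:=s_Q\wedge(s_P\vee\tau)$, $\hat s:=\hat s_Q\wedge\hat s_P$ and
\[
\mathcal{I}:=\int|u|\min\bigl\{1,(s/|u|)^{2+\alpha}\bigr\}\,d\mu_Q .
\]

\begin{lemma}\label{lem:toR}
We have $\mathcal{I}\lesssim R$. If $\tau<1$, then also $\tau U(\tau)\lesssim R$.
\end{lemma}

\begin{proof}
Let $v_t:=t^\alpha\wedge\mu_Q(s>t)$. On $\{t<s\le2t\}$ the integrand of $\mathcal{I}$ is at most $2t$. Its integral over this set is also $\lesssim t^{1+\alpha}$, by Assumption~\ref{a3} and a dyadic decomposition of $|u|$. Therefore $\mathcal{I}\lesssim\sum_{t\in\D}tv_t$. Lemma~\ref{lem:geom}(ii) gives $v_t\lesssim U(t)$, and $v_t\lesssim W_P(t)\le S(t)$ when $t\ge\tau$. When $t<\tau$ we have $U(t)\le S(t)$. So $v_t\lesssim W(t)$ for all $t$. By Lemma~\ref{lem:geom}(i), a constant multiple of $(v_t)_{t\in\D_*}$ is feasible in~\eqref{eq:R}. This proves the first claim if $\gamma_Q\le1$, since then $\D_*=\D$.

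If $\gamma_Q>1$, let $t_+$ be the largest $t\in\D$ with $v_t>0$. As $s^{1/\beta}$ is $1$-Lipschitz, Lemma~\ref{lem:geom}(iii) gives $\mu_Q(s>t_+/2)\gtrsim t_+^{\alpha_*}$. For $\delta\in\D$ and $t\le\delta t_+$, we deduce that $W(t)\gtrsim t^\alpha\wedge t_+^{\alpha_*}\ge\delta^{\alpha-\alpha_*}t^{\alpha_*}$. If $\delta$ is a small enough constant, all these $t$ lie in $\D_*$. Since $v_{\delta t}\ge\delta^\alpha v_t$, we conclude that $\sum_ttv_t\lesssim\sum_{t\le\delta t_+}tv_t\lesssim R$.

For the second claim, note that $R\ge tU(t)$ for every $t\in\D_*$ with $t<\tau$, because the sequence with the single non-zero term $w_t=W(t)=U(t)$ is feasible. If $\gamma_Q\le1$, take $t=\tau/2$. If $\gamma_Q>1$, take the largest $t<\tau$ with $U(t)=t^\alpha$, which lies in $\D_*$. Then $\tau U(\tau)\le(2t)^{1+\alpha}$. This is clear if $\tau=2t$. Otherwise it follows from~\eqref{eq:U}, because $U(2t)<(2t)^\alpha$ and $z\mapsto z(n_Qz^{\kappa_Q})^{-\gamma_Q}$ is decreasing.
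\end{proof}

Let $h^*:=g_\ell(1/2)$ on $\mathcal{X}_\ell$, and put $C_0:=8(C_{\rm S}+1)$.

\begin{lemma}\label{lem:votes}
\begin{enumerate}[(i)]
\item Fix $q>0$ depending only on $\theta$, and let $t\in\D$. Then $\Prob(\hat s_Q(x)>t)\lesssim(s_Q(x)/t)^q$. If $t\ge\tau$, then $\Prob(\hat s_P(x)>t)\lesssim(s_P(x)/t)^q$.
\item If $|u(x)|\ge C_0\hat s_P(x)$, then for every $k\in\Nb(x)$,
\begin{equation}\label{eq:drift}
\sgn u(x)\cdot\{\eta_P(X_k^P)-h^*(X_k^P)\}\ge\phi|u(x)|/4 .
\end{equation}
In mode 0 the same holds with $1/2$ in place of $h^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume that $t\ge4s_Q(x)$, in which case $n_Q\ge s_Q(x)^{-2}\ge64$. Then $\mu_Q(B_{t^\lambda}(x))\ge1/\{n_Qs_Q(x)^2\}$. The number of points of $\mathcal{D}^1$ in this ball therefore has mean at least $1/\{4s_Q(x)^2\}\ge4t^{-2}$. By Chernoff's bound, it is below $t^{-2}$ with probability at most $\exp[-1/\{32s_Q(x)^2\}]\lesssim s_Q(x)^q$. The source case is the same, the mean being at least $\{\phi s_P(x)\}^{-2}$.

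(ii) The hypothesis forces $\tau\le\hat s_P(x)<1$. So $S(\tau)<1$, and hence $\Delta<\phi\tau$. Also $|\eta_Q(X_k^P)-\eta_Q(x)|\le2C_{\rm S}\hat s_P(x)$. By Assumption~\ref{a1}, the left side of~\eqref{eq:drift} is at least $\phi\{|u(x)|/2-(2C_{\rm S}+1)\hat s_P(x)\}$. Taking $z=0$ and $z=1$ in that assumption gives $|h^*-1/2|\le(1-\phi)/2$. In mode 0 we have $1-\phi<\tau\le1/2$, so this is at most $\phi\tau$. Both claims follow from the choice of $C_0$.
\end{proof}

Consider the following votes at $x$. If $\hat s_Q(x)\le\hat s_P(x)$, take the target majority vote. Otherwise, take $\vote(\Nb(x),1/2)$ in mode 0, or $\vote(\Nb',h^*)$ in modes 1 and 2, where $\Nb'\subseteq\Nb(x)$ has $|\Nb'|\ge|\Nb(x)|/8$ and is chosen without using the labels it contains. By Assumption~\ref{a4}, Lemma~\ref{lem:votes}(ii) and Hoeffding's inequality, each of these votes satisfies
\begin{equation}\label{eq:hoeff}
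\Prob(\text{vote}\ne\sgn u(x)\mid\text{covariates})\le C\exp\{-cu(x)^2/\hat s(x)^2\}.
\end{equation}
(The bound is trivial when $|u(x)|<C_0\hat s(x)$.) Lemma~\ref{lem:votes}(i) with $q=3+\alpha$ gives $\E\,\hat s(x)^{2+\alpha}\lesssim s(x)^{2+\alpha}$. Hence, for $X\sim\mu_Q$ independent of $\mathcal{D}^1$ and the source sample,
\begin{equation}\label{eq:voteI}
\E\bigl[|u(X)|\exp\{-cu(X)^2/\hat s(X)^2\}\bigr]\lesssim\mathcal{I}.
\end{equation}

\subsection{Entropy of tree-calibrated votes}

In this subsection and the next, the mode is 1 or 2. Then $V/(n_Q\tau^2)\le S(\tau)<U(\tau)$, so
\begin{equation}\label{eq:Vm}
V\le m\tau^2,\qquad n_Q>4,\qquad n_Q/3\le N\le n_Q .
\end{equation}
Note also that $1+(L-1)\log(ed)\le2V$. We write $H_A$ for the Hamming distance on $A$.

\begin{lemma}\label{lem:sketch}
Let $(\Nb_i)_{i\in A}$ be non-empty sets of source indices. To each tree $\pi$ with $L$ leaves one can assign sets $\Nb_i(\pi)\subseteq\Nb_i$ with $|\Nb_i(\pi)|\ge|\Nb_i|/2$, depending only on $\pi$, $(\Nb_i)_{i\in A}$ and the source covariates, such that the following holds for all values of the source labels. If $a\ge|A|$ and $0<y\le a$, then every subset of $\F(A)$ with pairwise distances exceeding $y$ has cardinality at most $\exp\{CV\log^2(ea/y)\}$.
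\end{lemma}

\begin{proof}
Let $\nu$ be the average over $i\in A$ of the uniform distributions on $\Nb_i$. Fix $\pi$ and $j\ge1$, and put $\iota:=2^{-j}/(2L)$. We attach a set $\mathcal{S}_v$ of source indices to each node $v$ of $\pi$, starting with $\bigcup_i\Nb_i$ at the root. At an internal node $v$, order $\mathcal{S}_v$ by the splitting coordinate, breaking ties by index. The split divides $\mathcal{S}_v$ into an initial and a final segment. Round the $\nu$-mass of each down to a multiple of $\iota$. The two children receive the shortest initial segment and the shortest final segment whose masses are at least the respective rounded values.

Call the list of sets at the leaves the \emph{$j$th sketch} of $\pi$. Every index kept by the sketch is assigned to its correct leaf. Less than $\iota$ is lost along each edge, so the indices not kept have total mass less than $2^{-j}$.

To count sketches, let $k_v:=\lfloor\nu(\mathcal{S}_v)/\iota\rfloor$. The sketch is determined by the shape of the tree, the splitting coordinates and the integers $k_v$. At an internal node, $k_v$ exceeds the sum of the values at its children by $0$ or $1$. So the $k_v$ are determined by $L-1$ bits and by their values at the leaves, which sum to at most $1/\iota$. The number of $j$th sketches is therefore at most
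\[
4^{L-1}\,d^{L-1}\,2^{L-1}\binom{2^{j+1}L+L}{L}\le e^{CjV}.
\]

For $i\in A$, take the first sketch that keeps at least half of $\Nb_i$, and let $\Nb_i(\pi)$ be the part it keeps. Such a sketch exists because $\nu$ has finite support. By Markov's inequality, at most $2^{1-j}a$ elements $i$ need a sketch later than the $j$th.

Let $j$ be the least integer with $2^{1-j}a\le y/4$, and fix the first $j$ sketches, for which there are at most $e^{Cj^2V}$ choices. They determine a subset of $A$ that omits at most $y/4$ elements. For each $i$ in this subset, they also determine $\Nb_i(\pi)$ and the leaf of each of its members. On this subset the votes are thus signs of fixed affine functions of the $L$ values of $h$, and form a class of VC dimension at most $L+1$. By \citet[Corollary~1]{Hau}, a subset of $\{-1,1\}^n$ of VC dimension at most $k$ can be covered by $e(k+1)(2e/\delta)^k$ Hamming balls of radius $\delta n$, for $0<\delta\le1$. Taking $\delta=y/(4a)$, we cover $\F(A)$ by $\exp\{CV\log^2(ea/y)\}$ balls of radius $y/2$. Each ball contains at most one member of the separated subset.
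\end{proof}

Write $u_i:=u(X_i)$ and $\Ls_A(f):=\sum_{i\in A}|u_i|\one\{f_i\ne\sgn u_i\}$. Until Section~\ref{sec:complete}, we analyse the procedures as if all $N$ labels were available and no coin were set to zero. We condition throughout on all covariates.

Only labels that have never been revealed are queried. So, given the source data and everything that precedes a query of a set $A'$, the labels in $A'$ are independent with $\E(2Y_i-1)=u_i$. Let $\zeta(f)$ be $\Gamma(f)$ minus its conditional mean. Then
\begin{equation}\label{eq:score}
\Gamma(f')-\Gamma(f)=\Ls_{A'}(f)-\Ls_{A'}(f')+\zeta(f')-\zeta(f).
\end{equation}

\begin{lemma}\label{lem:chain}
Let $A'\subseteq A$, $|A|\le a$, $y,y_0\in(0,a]$ and $f_0\in\F(A,y_0)$. Let $\mathcal{B}:=\{f\in\F(A,y_0):H_{A'}(f,f_0)\le y\}$. For a query of $A'$ at rate $p$, with the conditioning just described,
\[
\Bigl\|\max_{f\in\mathcal{B}}|\zeta(f)-\zeta(f_0)|\Bigr\|_4\lesssim\tau\sqrt{\frac{my}p}\,\log\frac{ea}y+\frac{m\tau^2}p\log^3\frac{ea}{y_0}.
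\]
\end{lemma}

\begin{proof}
Let $k_0$ be the least $k\ge1$ with $2^{-k}y\le y_0$. Put $\mathcal{B}_0:=\{f_0\}$ and $\mathcal{B}_{k_0}:=\mathcal{B}$. For $0<k<k_0$, let $\mathcal{B}_k$ be a maximal subset of $\mathcal{B}$ whose $H_{A'}$-distances exceed $2^{-k}y$. Since $H_A\ge H_{A'}$, Lemma~\ref{lem:sketch} and~\eqref{eq:Vm} give
\[
\ell_k:=\log(e|\mathcal{B}_k|)\lesssim m\tau^2\log^2\frac{ea}{(2^{-k}y)\vee y_0}.
\]
Link each member of $\mathcal{B}_k$ to a nearest member of $\mathcal{B}_{k-1}$. The increment of $\zeta$ along a link is a sum of at most $2^{1-k}y$ independent centred variables, each bounded by $2/p$ and with variance at most $1/p$. By Bernstein's inequality and a union bound, the largest absolute increment at level $k$ has $L_4$ norm $\lesssim(2^{-k}y\ell_k/p)^{1/2}+\ell_k/p$. Sum over $k\le k_0$, noting that $k_0\lesssim\log(ea/y_0)$.
\end{proof}

Let $\pi^*$ be a refinement with $L$ leaves of the tree in Assumption~\ref{a1}, and let $\tilde f:=(\vote(\Nb_i(\pi^*),h^*))_{i\in A}\in\F(A)$.

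\begin{corollary}\label{cor:one}
The output $f$ of Procedure 1 satisfies $\E\Ls_A(f)\le\E\Ls_A(\tilde f)+C\tau\sqrt{m(m+|A|)}$.
\end{corollary}

\begin{proof}
Put $a:=m+|A|$ and $y_0:=\tau\sqrt{ma}$. Choose $f_0\in\F(A,y_0)$ within distance $y_0$ of $\tilde f$. By~\eqref{eq:score}, $\Ls_A(f)\le\Ls_A(\tilde f)+y_0+\zeta(f)-\zeta(f_0)$. Apply Lemma~\ref{lem:chain} with $y=a$, and use $m\tau^2\log^3(ea/y_0)\lesssim m\tau^2a/y_0=y_0$.
\end{proof}

\subsection{Calibration in stages}\label{sec:stages}

\begin{proposition}\label{prop:two}
There is $b_\theta\in\mathbb{N}$ such that, in mode 2 with $b=b_\theta$, the following holds. The sum of $|u_i|$ over those $i\in I\setminus I_1$ that Procedure 2 never reveals and labels differently from $\sgn u_i$ has unconditional expectation $\lesssim m\tau$.
\end{proposition}

\begin{proof}
In mode 2 we have $N\tau^\alpha\le m$, and $m\ge\tau^{-2}$ by~\eqref{eq:Vm}. By Assumption~\ref{a3} and Chernoff's bound at $z=1,2,4,\ldots$, there is a constant $C_1$ such that
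\begin{equation}\label{eq:emp}
|\{i\in[N]:|u_i|\le z\tau\}|\le C_1mz^\alpha\quad\text{for all }z\ge1,
\end{equation}
except on an event of probability at most $Ce^{-cm}$. That event contributes at most $CNe^{-c/\tau^2}\lesssim m\tau$. From now on we condition on covariates satisfying~\eqref{eq:emp}. Choose an integer $b=b_\theta\ge2\alpha+5$ so large that
\begin{equation}\label{eq:b}
2C_1(12K^{b+4})^\alpha\le(K/2)^{b^2}\quad\text{for all }K\ge4 .
\end{equation}

The definition of $K_0$ gives $K_0\le2\tau^{-\alpha/b^2}\le2\tau^{-1/4}$. Every $i\in I\setminus I_1$ has $\hat s_P(X_i)=\tau$ and $|\Nb_i|\ge(2\phi\tau)^{-2}$. By Chernoff's bound, the expected number of discarded elements is at most $NK_0\exp\{-1/(32K_0\tau^2)\}\lesssim m\tau$.

Now fix a stage $K\ge4$, and condition also on the assignment to folds and on the earlier stages. Then $A$ is fixed, with $|A|\le mK^{b^2}$. Neither its labels nor the source labels in fold $K$ have been used. Let $f^K$ be the labelling of $A'$ produced at this stage. We will show that
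\begin{equation}\label{eq:stage}
\E\Ls_{A'}(f^K)\le\E\sum_{i\in A'}|u_i|\one\{|u_i|<C_0\tau\}+\frac{Cm\tau}K .
\end{equation}
Put $y_0:=m\tau/K$ and $E:=m\tau K^b$. Take $a=mK^{b^2}$ and $y=mz$ in Lemma~\ref{lem:chain}, where $K^{-4}\le z\le K^{b^2}$. Since $K\le2\tau^{-1/4}$, we have $K^2\tau\log^3(ea/y_0)\lesssim1$. So, for either query of the stage, the bound in that lemma is
\begin{equation}\label{eq:chainK}
\lesssim m\tau\bigl(\sqrt{Kz}\,\log K+1/K\bigr).
\end{equation}

\emph{Step 1: two good candidates.} Let $\tilde f_i^\pm:=\vote(\Nb_i^K(\pi^*),h^*\mp\phi K\tau)$, and choose $f^\pm\in\F_0$ within distance $y_0$ of $\tilde f^\pm$. Call $i$ \emph{bad} if the average of $Y_k^P-\eta_P(X_k^P)$ over $\Nb_i^K(\pi^*)$ has modulus at least $\phi\max(K\tau,|u_i|/8)$. This average has at least $1/(16K\phi^2\tau^2)$ terms. By Hoeffding's inequality, $i$ is bad with probability at most $2\exp\{-cK-cu_i^2/(K\tau^2)\}$. Minkowski's inequality and~\eqref{eq:emp} then show that $Z_1:=\sum_{i\text{ bad}}|u_i|$ satisfies
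\[
\|Z_1\|_2\lesssim m\tau K^{(1+\alpha)/2}e^{-cK/2}\lesssim m\tau/K .
\]
Suppose that $i$ is not bad. By~\eqref{eq:drift}, at least one of $\tilde f_i^+,\tilde f_i^-$ equals $\sgn u_i$ if $|u_i|\ge C_0\tau$, and both do if $|u_i|\ge C_0K\tau$. Consequently
\begin{equation}\label{eq:crude}
\Ls_A(f^\pm)\le Cm\tau K^{1+\alpha}+Z_1+y_0,
\end{equation}
and, for every subset $A'$ of $A$,
\begin{equation}\label{eq:fine}
\Ls_{A'}(f^+)\le\sum_{i\in A'}|u_i|\one\{|u_i|<C_0\tau\}+C_0K\tau H_{A'}(f^+,f^-)+Z_1+2y_0 .
\end{equation}

\emph{Step 2: the set $\G$.} For the first query, let
\[
\Xi:=\max_{f\in\F_0}\frac{|\zeta(f)-\zeta(f^+)|}{\sqrt{1+H_A(f,f^+)/m}} .
\]
Applying~\eqref{eq:chainK} at $z=1,2,4,\ldots,K^{b^2}$ gives $\|\Xi\|_4\lesssim m\tau\sqrt K\log^2K\lesssim m\tau K$. For $f\in\F_0$, the arithmetic--geometric mean inequality and~\eqref{eq:emp} give, respectively,
\begin{gather*}
|\zeta(f)-\zeta(f^+)|\le\frac\tau2\{m+H_A(f,f^+)\}+\frac{\Xi^2}{2m\tau},\\
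\tau H_A(f,f^+)\le\Ls_A(f)+\Ls_A(f^+)+C_1m\tau .
\end{gather*}
Put $Z_2:=\frac32\Ls_A(f^+)+\frac12(C_1+1)m\tau+\Xi^2/(2m\tau)$. Then~\eqref{eq:score} yields
\[
\tfrac12\Ls_A(f)-Z_2\le\Gamma(f^+)-\Gamma(f)\le\tfrac32\Ls_A(f)+Z_2\quad\text{for all }f\in\F_0 .
\]
With $Z:=2Z_2+\frac32\Ls_A(f^-)$, it follows that
\begin{equation}\label{eq:G}
\Ls_A(f)\le2E+Z\ \text{ for all }f\in\G,\qquad\text{and}\qquad f^+,f^-\in\G\ \text{ if }Z\le E .
\end{equation}
By~\eqref{eq:crude}, $\|Z\|_2\lesssim m\tau K^{2+\alpha}$. Since $f^K\in\G$ and $b\ge2\alpha+5$,
\[
\E\bigl[\Ls_{A'}(f^K)\one\{Z>E\}\bigr]\le3\,\E(Z^2)/E\lesssim m\tau/K .
\]

\emph{Step 3: the event $Z\le E$.} Wherever two labellings differ, one of them is wrong. By~\eqref{eq:G}, each batch moved to $A_+$ therefore has $\sum|u_i|\le6E$. The batches are disjoint and have more than $m/K^4$ elements each, so the average of $|u_i|$ over $A_+$ is at most $6\tau K^{b+4}$. At least half of $A_+$ thus has $|u_i|\le12\tau K^{b+4}$. By~\eqref{eq:emp} and~\eqref{eq:b}, $|A_+|\le m(K/2)^{b^2}$, and nothing is moved back.

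It follows that $H_{A'}(f^+,f^-)$ and $H_{A'}(f^K,f^+)$ are at most $m/K^4$. By~\eqref{eq:score} for the second query, $\Ls_{A'}(f^K)-\Ls_{A'}(f^+)$ is at most the maximum in Lemma~\ref{lem:chain} with $f_0=f^+$ and $y=m/K^4$. By~\eqref{eq:chainK}, this maximum has expectation $\lesssim m\tau/K$. Together with~\eqref{eq:fine} and Step 2, this proves~\eqref{eq:stage}.

\emph{Step 4: summing the stages.} The sets $A'$ from different stages are disjoint. By~\eqref{eq:emp}, the bounds~\eqref{eq:stage} therefore sum to $\lesssim m\tau$. The set passed to Procedure 1 at the end has at most $2^{b^2}m$ elements, and fold 2 has not been used. By~\eqref{eq:hoeff}, each element contributes $\lesssim\tau$ to $\E\Ls_A(\tilde f)$. Corollary~\ref{cor:one} now bounds the loss on this set by $Cm\tau$.
\end{proof}

\subsection{Completion of the proofs}\label{sec:complete}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
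By~\eqref{eq:hoeff} and~\eqref{eq:voteI}, the test points classified by the target vote, or by the source vote in mode 0, contribute $\lesssim\mathcal{I}$.

Consider the remaining test points in modes 1 and 2. We claim that $\E|I_1|\lesssim m$. In mode 1, each $i\in I_1$ has $\hat s_Q(X_i)>\tau$. By Lemma~\ref{lem:votes}(i) with $q$ large, and Lemma~\ref{lem:geom}(ii),
\[
\Prob(\hat s_Q(X_i)>\tau)\lesssim\sum_{t\in\D:\,t\le\tau}(t/\tau)^qW_Q(t)\lesssim W_Q(\tau)=U(\tau).
\]
In mode 2, the same argument gives $\Prob(\hat s_P(X_i)>\tau)\lesssim W_P(\tau)<U(\tau)$. This proves the claim. Now combine Corollary~\ref{cor:one}, \eqref{eq:hoeff}, \eqref{eq:voteI}, Jensen's inequality and Proposition~\ref{prop:two}. The expected total loss over the elements of $I$ that are never revealed is $\lesssim N\mathcal{I}+m\tau$.

Imagine all coins tossed in advance. The coins of a given element are all zero with probability at least $1-\frac14-\sum_{K\in\{4,8,\ldots\}}\frac2{4K}=\frac12$. Setting the coins of the test point to zero amounts to conditioning on such an event, which is independent of the data and of the other coins. The position of the test point is uniform and independent of the sequence $(X_i,Y_i)_{i\in[N]}$. The contribution of the remaining test points to the expected excess risk of the randomised rule is therefore at most $2/N$ times the expected total loss above. Hence $\E\,\mathcal{E}(\hat f)\lesssim\mathcal{I}+\tau U(\tau)$ in modes 1 and 2. Lemma~\ref{lem:toR} completes the proof.
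\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
If $J<\max(1/\beta,b_\theta)$, then $n_Q\lesssim1$ and there is nothing to prove. Otherwise, replace $\Delta$ by $\Delta\vee(\phi/n_Q)$. This enlarges $\mathcal{P}$ and changes $W(t)$ only for $t\le1/n_Q$, so it increases $R$ by at most $2n_Q^{-(1+\alpha)}$.

The list of candidates now contains a well tuned classifier. Indeed, the required $\tau$ exceeds $1/n_Q$, and $\lambda:=\lfloor J/\beta\rfloor/J$ satisfies $t^\lambda\le2t^{1/\beta}$ for $t\in[2^{-J},1]$. If $\tau<1$, then $\phi^2n_P>1$, so a suitable $\varphi$ is on the grid. In modes 1 and 2, $L^*\le V\le n_QU(\tau)\le n_Q$, so suitable $L$ and $m$ are on the grid too.

Proposition~12 in the arXiv version of RCS states the following. Under Assumption~\ref{a3}, the empirical risk minimiser over a fixed finite set $\mathcal{C}$ of classifiers, based on $n$ target observations, has excess risk at most
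\[
2\min_{f\in\mathcal{C}}\mathcal{E}(f)+64C_{\rm M}^{1/(2+\alpha)}\Bigl(\frac{\log(2|\mathcal{C}|/\delta)}n\Bigr)^{\frac{1+\alpha}{2+\alpha}}
\]
with probability at least $1-\delta$, for every $\delta\in(0,1]$. Apply this to $\mathcal{D}^3$, conditionally on the other data, with $|\mathcal{C}|\lesssim J^7$. Integrating over $\delta$ and using Proposition~\ref{prop:upper} gives the result.
\end{proof}

\section{Proof of the lower bound in Theorem~\ref{thm:main}}\label{sec:lower}

We place a lattice of atoms at each of several scales, beside a line segment that carries most of the mass, and apply Assouad's method to all the atoms at once. Let $D:=\lceil d_P\rceil\le d$. Fix $\alpha'$ with $\max(\alpha,d_Q/\beta)<\alpha'<\alpha_*$, and put $a_0:=\alpha'\beta$. Then
\begin{equation}\label{eq:a0}
a_0>d_Q\ge1\quad\text{and}\quad a_0(1-1/\gamma_Q)<d_Q .
\end{equation}
In this section $\varepsilon\in(0,1/24]$ is a small constant, to be chosen depending only on $\theta$. Until it is fixed, implicit constants do not depend on it.

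Let $\T\subseteq\D$ be finite and non-empty, let $(w_t)_{t\in\T}$ be positive, and put $y_t:=n_Qt^2w_t$. Call the sequence \emph{regular} if
\begin{gather}
t^{\alpha_*}\le w_t\le U(t)\ \text{ for }t\in\T,\qquad\sum_{t\in\T}n_Qt^{\kappa_P}w_t^{1+1/\gamma_P}\le C_2,\label{eq:reg1}\\
\max(w_{t'}/w_t,\ t^2w_t/\{(t')^2w_{t'}\})\le(t/t')^{1/2}\quad\text{for }t<t'\text{ in }\T.\label{eq:reg2}
\end{gather}
Here $C_2\ge1$ is a constant specified in Section~\ref{sec:lowdone}. We consider four types of regular sequence:
\begin{enumerate}[(I)]
\item $w_t\le W_P(t)$ for all $t\in\T$;
\item $t\le\Delta/\phi$ for all $t\in\T$;
\item $t\le1-\phi$ and $1/\varepsilon\le y_t\le V$ for all $t\in\T$;
\item $\T=\{t\}$, with $t\le1-\phi$ and $y_t\le1$.
\end{enumerate}

\begin{proposition}\label{prop:lower}
If $\varepsilon$ is small enough, depending only on $\theta$, then every regular sequence of one of these types satisfies $\mathcal{M}\ge\frac14\varepsilon^{1+\alpha'}\sum_{t\in\T}tw_t$.
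\end{proposition}

The proof occupies the next three subsections.

\subsection{Marginal construction}

For $t\in\T$, put
\[
r_t:=(\varepsilon t)^{1/\beta},\quad q_t:=1\vee\lfloor(\varepsilon y_t)^{1/D}\rfloor,\quad M_t:=q_t^D,\quad\rho_t:=q_tr_t,\quad\tilde w_t:=\varepsilon^{\alpha'}w_t .
\]
Then $2^{-D}\varepsilon y_t\le M_t\le1\vee\varepsilon y_t$. With $\mathbf{e}_1$ the first coordinate vector, let $\Lambda_t$ consist of the $M_t$ \emph{atoms}
\[
3\rho_t\mathbf{e}_1+r_tk,\qquad k\in\{0,\ldots,q_t-1\}^D\times\{0\}^{d-D}.
\]
We allow each atom of $\Lambda_t$ to be displaced, in its last $d-D$ coordinates, by a vector of norm at most $r_t/4$. The displacements are chosen in Section~\ref{sec:tree}, and the estimates below hold for any choice. By~\eqref{eq:reg2}, $q_t$ is non-decreasing in $t$, so $\rho_{t'}\ge2\rho_t$ for $t'>t$. The first coordinates in $\Lambda_t$ lie in $[3\rho_t,4\rho_t)$. An atom of $\Lambda_t$ is therefore at distance at least $r_t$ from every other atom, and at least $z+r_t$ from $-z\mathbf{e}_1$ for $z\ge0$.

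Give each atom of $\Lambda_t$ target mass $\tilde w_t/M_t$ and source mass $w_t^{1/\gamma_P}r_t^{d_P}$. By~\eqref{eq:reg1}, the total target and source masses of the atoms satisfy
\[
m_Q\lesssim\varepsilon^{\alpha'}\quad\text{and}\quad m_P\le\sum_{t\in\T}(1+y_t)w_t^{1/\gamma_P}(\varepsilon t)^{d_P/\beta}\lesssim\varepsilon^{d_P/\beta}.
\]
We may thus assume that both are at most $1/2$. Put the remaining mass on the segment $\{-z\mathbf{e}_1:0\le z\le1\}$. There $z$ has distribution function $z^{a_0}$ under $\mu_Q$, and is uniform under $\mu_P$.

\begin{lemma}
If $\varepsilon$ is small enough, then $\mu_P$ and $\mu_Q$ satisfy Assumption~\ref{a2}.
\end{lemma}

\begin{proof}
Let $r\in(0,1)$. For $x=-z\mathbf{e}_1$ on the segment, \eqref{eq:a0} gives
\[
\frac{\mu_Q(B_r(x))}{1-m_Q}\ge r(z\vee r)^{a_0-1}\ge r^{d_Q}z^{a_0-d_Q}\ge r^{d_Q}z^{a_0/\gamma_Q},\qquad\frac{\mu_P(B_r(x))}{1-m_P}\ge r\ge r^{d_P}.
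\]
The segment therefore contributes at most $\{\xi/(1-m_Q)\}^{\gamma_Q}$ to $\mu_Q(\omega_Q<\xi)$, and at most $\{\xi/(1-m_P)\}^{\gamma_P}$ to $\mu_Q(\omega_P<\xi)$.

Now let $x\in\Lambda_t$. All atoms of $\Lambda_t$ have norm at most $C_3\rho_t$, where $C_3:=4+\sqrt D$. Suppose first that $r\le2C_3\rho_t$. Then $B_r(x)$ contains $\gtrsim(1\vee r/r_t)^D$ atoms of $\Lambda_t$. The first part of~\eqref{eq:reg1} implies that $w_t^{1-1/\gamma_Q}t^{-d_Q/\beta}\ge1\vee y_t\ge M_t$. As $D\ge d_P\ge d_Q$, we obtain
\[
\frac{\mu_Q(B_r(x))}{r^{d_Q}}\gtrsim\frac{\tilde w_t}{M_tr_t^{d_Q}}\ge\varepsilon^{\alpha'(1-1/\gamma_Q)-d_Q/\beta}\,\tilde w_t^{1/\gamma_Q},\qquad\frac{\mu_P(B_r(x))}{r^{d_P}}\gtrsim w_t^{1/\gamma_P}.
\]
Suppose instead that $r>2C_3\rho_t$. Then $B_r(x)$ contains both $\Lambda_t$ and $B_{r/2}(0)$, so
\[
\mu_Q(B_r(x))\gtrsim\tilde w_t\vee r^{a_0}\ge\tilde w_t^{1-d_Q/a_0}r^{d_Q},\qquad\mu_P(B_r(x))\gtrsim r\ge w_t^{1/\gamma_P}r^{d_P}.
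\]
By~\eqref{eq:a0} and $\tilde w_t\le\varepsilon^{\alpha'}$, we conclude that $\omega_Q(x)\ge\chi\tilde w_t^{1/\gamma_Q}$ and $\omega_P(x)\ge\chi\tilde w_t^{1/\gamma_P}$, where $\chi=\chi(\theta,\varepsilon)\to\infty$ as $\varepsilon\to0$. By~\eqref{eq:reg2}, the $\tilde w_t$ below any given level sum to at most four times that level. The atoms thus contribute at most $4(\xi/\chi)^{\gamma_Q}$ and $4(\xi/\chi)^{\gamma_P}$ to the two tails. Since $C_{P,Q}>1$, the lemma follows.
\end{proof}

\subsection{Target regression function construction}

Let $\sigma$ assign a sign $\sigma_x$ to each atom $x$. Put $u^\sigma(x):=\sigma_x\varepsilon t$ for $x\in\Lambda_t$, and $u^\sigma(-z\mathbf{e}_1):=-z^\beta$ for $z\in[0,1]$. The separation of the atoms gives $|u^\sigma(x)-u^\sigma(x')|\le2\|x-x'\|^\beta$ on this domain. A real H\"older function on a subset of $\R^d$ extends to $\R^d$ with the same exponent and constant \citep{McS}. Extend $u^\sigma$ in this way, truncate it to $[-1,1]$, and put $\eta_Q^\sigma:=(1+u^\sigma)/2$. Then Assumption~\ref{a4} holds. For $z>0$,
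\[
\mu_Q(|u^\sigma|<z)\le(1\wedge z)^{\alpha'}+\sum_{t\in\T:\,\varepsilon t<z}\varepsilon^{\alpha'}t^\alpha\le(1+C\varepsilon^{\alpha'-\alpha})z^\alpha .
\]
Since $C_{\rm M}>2^\alpha$, Assumption~\ref{a3} holds when $\varepsilon$ is small.

\subsection{Source regression functions and the decision tree}\label{sec:tree}

We specify a transfer function $g$ through $\Psi(v):=2g((1+v)/2)-1$. Assumption~\ref{a1} requires that $\Psi$ map $[-1,1]$ to itself, with $\{\Psi(v)-\Psi(0)\}/v\ge\phi$ for $v\ne0$. A tree with fewer than $L^*$ leaves is acceptable, since it can be refined.

For type (I), take $\Psi(v)=\phi v$ on every leaf and $2\eta_P^\sigma-1=\phi u^\sigma$. For type (II), do the same but reset $\eta_P^\sigma$ to $1/2$ at the atoms. This changes it by at most $\phi\varepsilon t/2\le\Delta$ on $\Lambda_t$.

For types (III) and (IV), we first choose the displacements so that, for every $\sigma$, there is a tree with at most $L^*$ leaves none of which contains atoms of both signs. Let $M:=\sum_tM_t$. If $M\le L^*$, no displacement is needed, since $M-1$ splits can separate $M$ distinct points. This covers type (IV), where $M=1$. For type (III), \eqref{eq:reg2} gives
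\[
M\le\varepsilon\sum_{t\in\T}y_t\le4\varepsilon V\le4\varepsilon L^*\log(ed).
\]
If $M>L^*$, it follows that $L^*\ge2$ and $\log(ed)>1/(4\varepsilon)$. For small $\varepsilon$, the integer $k:=\lfloor\log_2(d-D-1)\rfloor$ is then at least $\frac12\log(ed)$, so that $M\le k\lfloor L^*/2\rfloor$. Divide the atoms into at most $\lfloor L^*/2\rfloor$ groups of size at most $k$, and number the atoms within each group. Let coordinate $D+1$ of an atom be $\delta$ times the index of its group. Assign to each $B\subseteq[k]$ its own coordinate among the last $d-D-1$, equal to $\delta$ if the number of the atom lies in $B$ and to $0$ otherwise. These displacements are admissible for small $\delta>0$. Splits in coordinate $D+1$ separate the groups, and one further split in each group separates the two signs.

Now put $\bar v:=\varepsilon\max\T\le(1-\phi)/2$, and define
\[
\Psi_+(v):=\phi(v-2\bar v),\qquad
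\Psi_-(v):=\begin{cases}\phi v&\text{if }v\ge0,\\ \Psi_+(\varepsilon t)&\text{if }v=-\varepsilon t\text{ for some }t\in\T,\\ \Psi_+(v)&\text{otherwise.}\end{cases}
\]
Both are admissible, because $\phi(1+2\bar v)\le1$ and $\Psi_-(v)\le\phi v$ for $v<0$. Let $2\eta_P^\sigma-1$ equal $\Psi_+\circ u^\sigma$ on the leaves that contain a positive atom, and $\Psi_-\circ u^\sigma$ on the other leaves. At an atom of $\Lambda_t$, its value is $\Psi_+(\varepsilon t)$ for either sign. On the segment it equals $\Psi_+(-z^\beta)$, except at finitely many points, which are $\mu_P$-null.

We have constructed pairs $(P^\sigma,Q^\sigma)\in\mathcal{P}$, and $P^\sigma$ depends on $\sigma$ only for type (I). For $0\le v\le1/2$, the Kullback--Leibler divergence between the Bernoulli distributions with means $(1\pm v)/2$ is at most $4v^2$. If $\sigma$ and $\sigma'$ differ only at one atom of $\Lambda_t$, the divergence between the laws of the target samples is therefore at most
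\[
4n_Q(\varepsilon t)^2\tilde w_t/M_t\le2^{D+2}\varepsilon .
\]
For type (I), the source samples add at most $4n_P(\phi\varepsilon t)^2w_t^{1/\gamma_P}r_t^{d_P}\le4\varepsilon^2$. By Pinsker's inequality, the total variation distance between the two laws of the data is at most $1/2$ when $\varepsilon$ is small. For uniformly random $\sigma$, any classifier thus errs at any given atom with probability at least $1/4$. An error at an atom of $\Lambda_t$ costs $\varepsilon t\tilde w_t/M_t$. Summing over the atoms proves Proposition~\ref{prop:lower}. \qed

\subsection{Completion of the proof of the lower bound}\label{sec:lowdone}

Fix $\varepsilon$ as in Proposition~\ref{prop:lower}. There is a finite positive sequence that satisfies~\eqref{eq:reg1}, with $w_t\le W(t)$ and $\sum_ttw_t\ge R/2$. If $\gamma_Q\le1$, we obtain one by truncating a nearly optimal sequence in~\eqref{eq:R}, and $C_2=1$. If $\gamma_Q>1$, we truncate $(W(t))_{t\in\D_*}$, and $C_2$ is supplied by~\eqref{eq:auto} below. Lemma~\ref{lem:thin}, applied to $(tw_t)$ with $\delta=1/2$, then gives a regular subsequence with $\sum_ttw_t\gtrsim R$.

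Since $w_t\le S(t)$, its indices can be divided into four sets. Three give sequences of types (I), (II) and (III), or are empty, and each contributes $\lesssim\mathcal{M}$ to the sum by Proposition~\ref{prop:lower}. On the fourth, $t\le1-\phi$ and $y_t<1/\varepsilon$. Let $t_1$ be the largest element of $\D$ not exceeding $n_Q^{-1/(2+\alpha)}\wedge(1-\phi)$. The fourth set contributes at most
\[
\sum_{t\in\D:\,t\le1-\phi}\min\Bigl(t^{1+\alpha},\frac1{\varepsilon n_Qt}\Bigr)\lesssim t_1^{1+\alpha}.
\]
Finally, the one-term sequence $w_{t_1}:=t_1^\alpha$ is regular and of type (IV). Indeed, $n_Qt_1^{2+\alpha}\le1$, so that
\[
n_Qt_1^{\kappa_Q}w_{t_1}^{1/\gamma_Q}\le t_1^{d_Q/\beta-\alpha(1-1/\gamma_Q)}\le1\quad\text{and}\quad n_Qt_1^{\kappa_P}w_{t_1}^{1+1/\gamma_P}\le1 .
\]
Hence $t_1^{1+\alpha}\lesssim\mathcal{M}$, and we conclude that $R\lesssim\mathcal{M}$. \qed

\appendix
\section{Auxiliary results}

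\subsection{Evaluating the rate}

\begin{lemma}\label{lem:thin}
Let $(a_t)_{t\in\D}$ be non-negative, finitely supported and not identically zero, and let $\delta>0$. There is a subset $\T$ of its support such that $\sum_{t\in\T}a_t\ge\frac12(1-2^{-\delta})\sum_{t\in\D}a_t$, and $(t/t')^\delta\le a_t/a_{t'}\le(t'/t)^\delta$ for all $t<t'$ in $\T$.
\end{lemma}

\begin{proof}
Let $k(t,t'):=\min(t/t',t'/t)^\delta$. For each $t\in\D$, choose $t^*$ maximising $t'\mapsto k(t,t')a_{t'}$, and let $\T$ be the set of points so chosen. Since $k(t,t')\ge k(t,t^*)k(t^*,t')$, we have $a_{t^*}\ge k(t^*,t')a_{t'}$ for all $t'$. This gives the second claim. The first follows by summing the inequalities $a_t\le k(t,t^*)a_{t^*}$.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:sum}]
Only the lower bound on $R$ needs proof. Put $q:=1+1/\gamma_P$. If $\gamma_Q>1/q$, then
\begin{equation}\label{eq:auto}
\sum_{t\in\D}n_Qt^{\kappa_P}W(t)^q\le\sum_{t\in\D}W(t)^{q-1/\gamma_Q}\le\sum_{t\in\D}t^{\alpha(q-1/\gamma_Q)}\lesssim1,
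\end{equation}
so a constant multiple of $W$ is feasible in~\eqref{eq:R}.

The excluded case is $q=\kappa_P$ with $\gamma_Q\le1/q$, so it remains to treat $q\ne\kappa_P$. Apply Lemma~\ref{lem:thin}, with $\delta:=|\kappa_P-q|/(2q)$, to a finite truncation of $a_t:=tW(t)\one\{t\in\D_*\}$ that retains half of its sum. Along $\T$, the terms $n_Qt^{\kappa_P}W(t)^q=n_Qt^{\kappa_P-q}a_t^q$ change monotonically, by a factor of at least $2^{|\kappa_P-q|/2}$ at each step. Each is at most $1$, by the definition of $W_Q$. Their sum is therefore $\lesssim1$, and a constant multiple of $W\one_\T$ is feasible.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rcs}]
The hypotheses imply~\eqref{eq:sum} and~\eqref{eq:U}. Let
\[
t_0:=1\wedge n_Q^{-\frac{\gamma_Q}{\alpha+\gamma_Q\kappa_Q}}\wedge\max\Bigl\{(\phi^2n_P)^{-\frac{\gamma_P}{\alpha+\gamma_P\kappa_P}},\ \frac\Delta\phi,\ \Bigl(\frac V{n_Q}\Bigr)^{\frac1{2+\alpha}}\wedge(1-\phi)\Bigr\}.
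\]
For $t\le t_0$ we have $W(t)=t^\alpha$, so $t\in\D_*$. For $t>t_0$ we have $W(t)\le t_0^\alpha(t_0/t)^p$, where $p:=\min(2,\gamma_P\kappa_P,\gamma_Q\kappa_Q)>1$. Hence $R\asymp t_0^{1+\alpha}\asymp\mathsf{A}\wedge\mathsf{B}\wedge1$.
\end{proof}

\subsection{The restriction on the margin exponent}

\begin{proposition}\label{prop:deg}
If $\alpha>\alpha_*$, then $\mathcal{M}\le Ce^{-cn_Q}$.
\end{proposition}

\begin{proof}
Let $x$ satisfy the conclusion of Lemma~\ref{lem:geom}(iii), and let $|u(x)|<z\le1$. Then $|u|<(1+2C_{\rm S})z$ on $B_{z^{1/\beta}}(x)$, so Assumption~\ref{a3} gives $z^{\alpha_*}\lesssim z^\alpha$. Hence $|u(x)|\ge c_0$ for a constant $c_0\in(0,1]$. Let $B$ be the ball about $x$ of radius $\{c_0/(4C_{\rm S})\}^{1/\beta}$. The variables $\sgn u(x)\cdot(2Y_k^Q-1)\one\{X_k^Q\in B\}$ have mean at least $c_0\mu_Q(B)/2\gtrsim1$. By Hoeffding's inequality, the majority vote of the target sample in $B$ errs at $x$ with probability at most $e^{-cn_Q}$.
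\end{proof}

\end{document}
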